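# MINIMAX EXPONENTS FOR CONDITIONAL GEODESIC TREATMENT EFFECTS ON SYMMETRIC SPACES, WITH AND WITHOUT RANDOMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With Euclidean outcomes, randomization allows a smooth conditional treatment effect to be estimated at its own regression rate, however rough the baseline is. We determine what remains of this guarantee on a Riemannian manifold. Outcomes lie in a regular convex neighborhood of a reference point. The control Fréchet mean is $\beta$-Hölder in $p$ covariates, the geodesic effect transported to the reference point is $\gamma$-Hölder with $\gamma\ge\beta$, and the conditional outcome laws are otherwise unrestricted. On every non-flat symmetric space, we prove that the pointwise minimax exponent is

$$\min\left\{\frac{\gamma}{2\gamma+p},\ \frac{1+\kappa}{2+p/\gamma+\kappa p/\beta}\right\},\qquad \kappa=d\max(1,\beta),$$

where $d$ is the largest dimension of an irreducible factor of the outcome space. The exponent is the same for a randomized experiment with uniform covariates and for an observational study with only overlap and two-sided density bounds. Our bounds match up to constants if $\beta\le1$ or the first term is the minimum, and up to $n^{o(1)}$ otherwise. On an arbitrary manifold, a randomized experiment attains the oracle rate in this model if and only if the outcome region is flat or $\beta\ge p\gamma/(2\gamma+p)$. The optimal estimator compares each treated unit with $d$ nearby controls through Cramer's rule.

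## 1 INTRODUCTION

A treatment effect is often simpler than the outcome it modifies. For Euclidean outcomes, minimax theory describes how much this helps (Gao & Han, 2020; Kennedy et al., 2024). In a randomized experiment, inverse-probability weighting turns each observation into an unbiased measurement of the conditional average treatment effect (CATE). A $\gamma$-Hölder CATE can then be estimated at the oracle rate $n^{-\gamma/(2\gamma+p)}$, with no smoothness of the baseline or of the conditional variance.

For covariance matrices, directions and shapes, the corresponding target is the conditional geodesic treatment effect (Anonymous, 2027; Zhou, 2026). We express it at a fixed reference point $o$:

$$\tau(x)=\mathrm{Log}_{\mu_0(x)}\mu_1(x),\qquad \theta(x)=\mathsf P_{\mu_0(x)\to o}\,\tau(x).\tag{1}$$

Here $\mu_a(x)$ is the conditional Fréchet mean of $Y(a)$ and $\mathsf P$ is parallel transport. The magnitude $\|\theta(x)\|=\mathrm{dist}(\mu_0(x),\mu_1(x))$ does not depend on $o$.

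The GO-learner of Anonymous (2027) has a rate governed by the smoothness of a linearized contrast. That paper's Proposition 8 shows that the gap between this contrast and the effect involves the variation of the conditional Hessians $H_a(x)$ of the Fréchet risk. Smoothness of the effect alone therefore does not deliver that rate. This raises the question:

> *How well can a geodesic effect be estimated when the effect itself is smooth and the baseline is rough, and does randomization help?*

The Hessians turn out to determine the answer. To first order, pooling observations gives a Hessian-weighted average of their Fréchet means. On a curved space, the Hessian depends on the unknown dispersion of the outcome. It therefore acts as a matrix-valued propensity score that randomization does not control. Each unit supplies linear equations, with noisy coefficients, in $d$ unknown baseline coordinates. We show that eliminating these coordinates without bias takes exactly $d+1$ units, so the rate depends on how often $d+1$ covariate values nearly coincide.

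We make three **contributions**, all in the model of Section 3.

1. We construct a determinant-matching estimator that needs no smoothness of the propensity, covariate density or Hessians (Theorem 3).
2. We prove a lower bound with the same exponent for randomized experiments, for all $0<\beta\le\gamma$. It holds under a curvature condition satisfied by every non-flat symmetric space (Theorem 4 and Corollary 5).
3. On arbitrary manifolds, we characterize when randomization gives the oracle rate (Theorem 6).

## 2 RELATED WORK

**Causal inference with non-Euclidean outcomes.** Kurisu et al. (2024) introduce geodesic average effects, building on Fréchet regression (Petersen & Müller, 2019). Anonymous (2027) gives orthogonal estimation and inference for $\tau(x_0)$, with upper bounds that require smooth Hessians and accurate first stages. Zhou (2026) aligns effects at a reference point, as in (1), and proves upper bounds for a forest estimator with second-order nuisance errors. For manifold-valued functional data, Chang & Hu (2026) show that curvature changes leading minimax constants. In our problem it changes the exponent.

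**Minimax estimation of heterogeneous effects.** Gao & Han (2020) study scalar outcomes with an arbitrary propensity and $\beta\le\gamma\le1$. At a fixed noise level, their integrated-risk exponent is our formula with $d=1$. Kennedy et al. (2024) and Hou & Li (2026) treat Hölder propensities, the latter also under rough design. In these works, slow rates come from unknown treatment assignment. Our lower bounds hold when the law of $(X,A)$ is known.

**Techniques.** Our use of two spatial scales for $\beta>1$ follows Dobriban et al. (2026) and Aronow & Lopatto (2026). Bonhomme et al. (2026) use determinants of independent copies of a Jacobian to build orthogonal moments. The lower bound compares mixtures, as in Robins et al. (2009). From Aronow & Lopatto (2026) we take the plan of matching finitely many local moments by interpolation, while tracking the cost of separating variables. The vector interpolation in Appendix C and the gluing of overlapping corrections in Appendix D are developed here. The gluing uses partially commuting words (Cartier & Foata, 1969) and an induction familiar from the Lovász local lemma (Scott & Sokal, 2005).

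## 3 PROBLEM SETUP

We observe $n$ independent copies of $(X,A,Y)\in[0,1]^p\times\{0,1\}\times\mathcal M$, where $\mathcal M$ is a known, smooth, complete Riemannian manifold. Fix an interior point $x_0$. Let $\mathcal H_m(y)$ be the Hessian of $m\mapsto\mathrm{dist}^2(m,y)/2$.

**Assumption 1 (Causal identification).** $Y=Y(A)$ and $Y(a)\perp\!\!\!\perp A\mid X$. For a fixed $c_*\in(0,1/2)$, the propensity lies in $[c_*,1-c_*]$ and the density of $X$ lies in $[c_*,1/c_*]$.

**Assumption 2 (Regular geometry).** The point $o$ has a strongly convex neighborhood $\mathcal U$ that is isometric to a product of one or more open normal balls, centered at the components of $o$. On $\mathcal U\times\mathcal U$, the logarithm map is smooth and $\mathcal H_m(y)$ is positive definite. The potential outcomes lie in $\mathcal K$, a product of concentric closed balls with smaller positive radii.

We call these balls the *factors* and let $d$ be their largest dimension. A Euclidean factor is split into intervals. Assumption 2 holds for a small ball in any manifold, and for any ball in a Hadamard manifold. We define $\mu_a(x)$ as the minimizer of $\mathbb E\{\mathrm{dist}^2(m,Y(a))\mid X=x\}$ over $\mathcal U$. In those two cases it is also the global minimizer (Afsari, 2011).

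Let $\Sigma(s,L)$ contain the functions whose derivatives of orders $1,\dots,\lceil s\rceil-1$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$.

**Assumption 3 (Smoothness).** For fixed $0<\beta\le\gamma<\infty$ and $L>0$, we have $\mathrm{Log}_o\mu_0\in\Sigma(\beta,L)$ and $\theta\in\Sigma(\gamma,L)$.

Let $\mathcal P_{\rm obs}$ be the class of laws satisfying Assumptions 1–3. Let $\mathcal P_{\rm rct}$ be the subclass in which $X$ is uniform and $A$ is an independent fair coin. The minimax risk is

$$\mathfrak R_n(\mathcal P)=\inf_{\widehat\theta}\sup_{P\in\mathcal P}\big(\mathbb E_P\|\widehat\theta-\theta(x_0)\|^2\big)^{1/2}.$$

Constants $c,C>0$ depend only on the fixed model parameters, unless stated otherwise.

Call a factor *full* if the operators $\mathcal H_o(y)-I$, with $y$ ranging over its closed ball, span all symmetric operators on its tangent space. Let $\mathcal R_v=R(\cdot,v)v$ be the Jacobi operator of the curvature tensor.

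**Proposition 1 (Full factors).** *A factor is full if its Jacobi operators at $o$ span the symmetric operators. In dimension at least two, this holds for all curvature tensors outside a proper algebraic subset. Every ball in a non-flat irreducible symmetric space is also full.*

Appendix A contains the proof.

## 4 DETERMINANT MATCHING

### 4.1 Reference fits and linear moment equations

Means and effects split over factors, so we treat one factor at a time and identify its points with normal coordinates at $o$. In this section, $d$ is the dimension of that factor.

Let $\mathcal K^+\subset\mathcal U$ be a closed ball slightly larger than $\mathcal K$. Partition $[0,1]^p$ into dyadic cubes of side $b\asymp(\log n/n)^{1/(2\beta+p)}$. On each cube, take a minimal $1/n$-net, in supremum norm, of the $\mathcal K^+$-valued polynomials of degree at most $\lceil\beta\rceil-1$. Let $\widehat\mu_a$ minimize the sum of squared geodesic errors in arm $a$ over this net, using a separate reference fold.

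Put $\Phi(m_0,m_1)=\mathsf P_{m_0\to o}\mathrm{Log}_{m_0}m_1$. Let $\widehat\Phi,J_0,J_1$ be its value and two partial derivatives at $(\widehat\mu_0(X),\widehat\mu_1(X))$. The matrix $J_1$ is invertible. Let $V(m,y)=-\partial_m\mathrm{dist}^2(m,y)/2$, and let $W(m,y)\succ0$ be the coordinate matrix of the covariant Hessian form. Define

$$\begin{aligned}
W^0&=(1-A)\,W(\widehat\mu_0(X),Y),&V^0&=(1-A)\,V(\widehat\mu_0(X),Y),\\
W^1&=A\,J_1^{-\top}W(\widehat\mu_1(X),Y)J_1^{-1},&V^1&=A\,J_1^{-\top}V(\widehat\mu_1(X),Y)+W^1\widehat\Phi .
\end{aligned}$$

Expectations of these variables are conditional on the reference fold.

**Proposition 2 (Linear moment equations).** *Let $u=\mu_0-\widehat\mu_0$ and $\zeta_n=(\log n/n)^{\beta/(2\beta+p)}$. Under Assumptions 1–3, with probability at least $1-1/n$, uniformly in $X$,*

$$\mathbb E\{V^0-W^0u(X)\mid X\}=O(\zeta_n^2),\qquad \mathbb E\{V^1+W^1J_0u(X)-W^1\theta(X)\mid X\}=O(\zeta_n^2).\tag{2}$$

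The proof is in Appendix B.

### 4.2 Eliminating the baseline

Choose dyadic lengths $\varepsilon\le\ell\le\min(b,h)$ with $\ell\asymp n^{-1/p}$. The *window* is a dyadic cube of side $h$ containing $x_0$. Divide it into coarse cells $B$ of side $\ell$, and divide these into fine cells $F$ of side $\varepsilon$. For a cell $D$, write

$$\langle Z\rangle_D=\mathbb E\{Z\,\mathbf 1(X\in D)\}/\mathrm{vol}(D).$$

The columns of $\mathsf R_B(x)$ are the $\mathbb R^d$-valued monomials of degree at most $\lceil\beta\rceil-1$, rescaled to $B$. Let $k_\beta$ be their number. Define $\mathsf R_h(x)$ in the same way, with degree $\lceil\gamma\rceil-1$ in $(x-x_0)/h$. For $F\subset B$, set

$$\begin{aligned}
G_B&=\langle\mathsf R_B^\top W^0\mathsf R_B\rangle_B,&\xi_B&=G_B^{-1}\langle\mathsf R_B^\top V^0\rangle_B,\\
w_F&=\det G_B\,\det\langle W^0\rangle_F,&\xi_F&=\langle W^0\rangle_F^{-1}\langle V^0-W^0\mathsf R_B\xi_B\rangle_F .
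\end{aligned}$$

Thus $u^\circ(x)=\mathsf R_B(x)\xi_B+\xi_F$ is a coarse polynomial fit to $u$, followed by a fine constant correction. The population normal equations for the effect have matrix and right side

$$\Gamma=\Big(\frac\varepsilon h\Big)^p\sum_Fw_F\langle\mathsf R_h^\top W^1\mathsf R_h\rangle_F,\qquad
\Psi=\Big(\frac\varepsilon h\Big)^p\sum_Fw_F\langle\mathsf R_h^\top(V^1+W^1J_0u^\circ)\rangle_F.\tag{3}$$

When $\varepsilon\ll\ell$, most fine cells are empty, so the inverses above cannot be estimated by plug-in. The weight $w_F$ removes them. By Cramer's rule, every entry of a summand in (3) is a polynomial in the cell averages. Each of its monomials contains exactly $d+1$ fine averages, one treated and $d$ control, and $k_\beta$ coarse averages. Independent folds therefore estimate it without bias.

**Algorithm 1** Determinant matching at $x_0$

1. Split the sample into a reference fold and $d+1+k_\beta$ further folds of comparable size. Fit $\widehat\mu_0,\widehat\mu_1$.
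2. In each monomial of (3), replace the $j$th factor by its empirical version from fold $j$, listing fine factors first. This gives $\widehat\Gamma$ and $\widehat\Psi$.
3. Return the intercept of $\widehat\Gamma^{-1}\widehat\Psi$, projected onto the ball of radius $\mathrm{diam}\,\mathcal K$. Return zero if $\widehat\Gamma$ is singular.

## 5 MINIMAX THEORY

### 5.1 Matching upper and lower bounds

Define

$$\rho_0=\frac{\gamma}{2\gamma+p},\qquad\rho(d)=\min\left\{\rho_0,\ \frac{1+\kappa}{2+p/\gamma+\kappa p/\beta}\right\},\qquad\kappa=d\max(1,\beta).\tag{4}$$

The reciprocal of the second term is a weighted average of $1/\rho_0$ and $p/\beta$. Hence $\rho(d)=\rho_0$ exactly when $\beta\ge p\rho_0$. Otherwise, $\rho(d)$ decreases strictly to $\beta/p$ as $d$ grows.

**Theorem 3 (Upper bound).** *Under Assumptions 1–3, take $\rho=\rho(d)$ and*

$$h\asymp n^{-\rho/\gamma},\qquad\varepsilon/\ell\asymp\min\{1,\ n^{(\beta/p-\rho)/\min(1,\beta)}\}.$$

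*Then Algorithm 1 satisfies $\sup_{\mathcal P_{\rm obs}}\mathbb E\|\widehat\theta-\theta(x_0)\|^2\le Cn^{-2\rho}$.*

**Theorem 4 (Lower bound under randomization).** *Suppose that, in addition, a factor of dimension $d$ is full. For every $\eta>0$ and all large $n$,*

$$\mathfrak R_n(\mathcal P_{\rm rct})\ge\begin{cases}c\,n^{-\rho(d)},&\beta\le1\ \text{ or }\ \beta\ge p\rho_0,\\ c_\eta\,n^{-\rho(d)-\eta},&1<\beta<p\rho_0.\end{cases}$$

*The same bounds hold for estimating only the magnitude $\mathrm{dist}(\mu_0(x_0),\mu_1(x_0))$.*

Appendix B proves Theorem 3, and Appendices C and D prove Theorem 4. The laws in the lower bound have $\mu_0(x_0)=o$. The bound therefore also holds if smoothness and loss are measured after transport to $\mu_0(x_0)$, the base point used by Anonymous (2027).

A symmetric space is locally a product of lines and non-flat irreducible symmetric spaces (Helgason, 1978). Proposition 1 then gives the main result.

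**Corollary 5 (Symmetric spaces).** *Let $\mathcal M$ be a non-flat symmetric space, and use this decomposition in Assumption 2. For all $p\ge1$ and $0<\beta\le\gamma<\infty$,*

$$\lim_{n\to\infty}\frac{-\log\mathfrak R_n(\mathcal P_{\rm rct})}{\log n}=\lim_{n\to\infty}\frac{-\log\mathfrak R_n(\mathcal P_{\rm obs})}{\log n}=\rho(d).$$

Here $d\ge2$, whereas Theorem 3 gives exponent $\rho(1)$ for Euclidean outcomes of any dimension. When $\beta<p\rho_0$, a randomized experiment on a curved symmetric space is thus polynomially harder than a Euclidean observational study with an arbitrary propensity satisfying overlap.

### 5.2 Arbitrary curvature

**Theorem 6 (When randomization gives the oracle rate).** *On any manifold satisfying Assumption 2, $\mathfrak R_n(\mathcal P_{\rm rct})\asymp n^{-\rho_0}$ if and only if the curvature vanishes on $\mathcal K$ or $\beta\ge p\rho_0$.*

*Moreover, suppose that the curvature does not vanish identically on $\mathcal K$, that $0\le s\le\beta$, and that $\beta+s<p\rho_0$. Restrict $\mathcal P_{\rm rct}$ to outcomes on a suitable fixed finite set, with conditional probabilities in $\Sigma(s,L)$ if $s>0$. For large $n$, the minimax risk over this subclass is at least*

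$$c\,n^{-2/\{2+p/\gamma+p/(\beta+s)\}},$$

*which is polynomially larger than $n^{-\rho_0}$.*

The second statement shows that the oracle rate can fail even when the whole conditional law varies Hölder continuously. Appendix E contains the proof.

## 6 CONSEQUENCES FOR EXPERIMENTS

**Choice of outcome space.** Table 1 evaluates the exponents. Separate estimation of the two means has exponent $\beta/(2\beta+p)=1/10$ in this example.

Table 1: **Minimax exponents under randomization** for $p=4$, $\beta=1/2$ and $\gamma=2$.

| Outcome space | $d$ | Exponent |
|---|---|---|
| Euclidean space, or log-Euclidean matrices | flat | $1/4$ |
| Two-sphere, or $2\times2$ affine-invariant positive-definite matrices | 2 | $3/20$ |
| Rotations $SO(3)$ | 3 | $1/7$ |
| $3\times3$ affine-invariant positive-definite matrices | 5 | $3/22$ |

**Matched designs.** Even perfectly matched pairs do not restore the oracle rate. Suppose that each of $n$ independent uniform covariate values is shared by $m$ units. Their treatments are assigned in advance, and their outcomes are conditionally independent.

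**Corollary 7 (Size of matched sets).** *Assume the geometry and smoothness of Theorem 4, with $\beta<p\rho_0$.*

*(i) If $m\le d$, the minimax risk is polynomially larger than $n^{-\rho_0}$.*

*(ii) With one treated unit and $d$ controls per set, it is $O(n^{-\rho_0}+\zeta_n^2)$. This is the oracle rate when $\beta>p\gamma/(2\gamma+2p)$.*

In the range $p\gamma/(2\gamma+2p)<\beta<p\gamma/(2\gamma+p)$, the smallest sufficient sets are therefore triples on the two-sphere and sextuples for $3\times3$ diffusion tensors. The proof is in Appendix E.

## 7 CONCLUSION

On a curved outcome space, unknown dispersion acts as a confounder that treatment assignment cannot remove. With unrestricted dispersion, randomized and observational studies on a non-flat symmetric space have the same minimax exponent. That exponent depends on the geometry through one integer, and determinant matching attains it.

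**Limitations and future work.** For $1<\beta<p\rho_0$, a factor $n^{o(1)}$ separates the bounds. We do not determine the exact exponent for smooth Hessians, or below the oracle threshold on curved spaces where no largest factor is full. The upper bound concerns $\theta$ and the effect magnitude. Reporting the effect at an estimated base point adds a transport error. The estimator uses known smoothness, and we have not studied its finite-sample performance.

## A GEOMETRY

The Fréchet risk of a law on $\mathcal K$ is strictly geodesically convex on $\mathcal U$. Work in one factor, and suppose that the minimizer $m$ over $\mathcal K$ lies on the boundary. Then $\mathbb E\,\mathrm{Log}_mY$ is a nonnegative multiple of the outward normal. Convexity of the ball makes its outward component nonpositive, so it vanishes. Thus the mean always lies in $\mathcal K$, and it is the unique zero of $\mathbb EV(\cdot,Y)$ in $\mathcal U$.

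### A.1 The span of the Hessians

*Proof of Proposition 1.* Let $\mathcal S$ be the span of the operators $\mathcal H_o(y)-I$. The standard expansion (Pennec, 2018)

$$\mathcal H_m(\mathrm{Exp}_mv)=I-\tfrac13\mathcal R_v+O(|v|^3)\tag{5}$$

shows that $\mathcal R_v\in\mathcal S$. Failure of the Jacobi operators to span is an algebraic condition on $R$. It excludes the unit sphere, where $\mathcal R_v=|v|^2I-vv^\top$. This proves the first two claims.

For a non-flat irreducible symmetric space with tangent space $\mathfrak p$, we use the following facts (Helgason, 1978).

- The Ricci operator is a nonzero multiple of $I$.
- Every vector lies in a maximal abelian subspace $\mathfrak a$, and all such subspaces have the same dimension.
- The restricted roots, viewed as vectors in $\mathfrak a$, form an irreducible root system, and $\mathfrak p=\mathfrak a\oplus\bigoplus_{\lambda>0}\mathfrak p_\lambda$ orthogonally.
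- For $v\in\mathfrak a$, the operator $\mathcal R_v$ is zero on $\mathfrak a$ and is $\pm\langle\lambda,v\rangle^2$ on $\mathfrak p_\lambda$, with a common sign. If $v\perp\lambda$, then $v$ commutes with $\mathfrak p_\lambda$.

The Jacobi equation has constant coefficients in a parallel frame, so $\mathcal H_o(\mathrm{Exp}_ov)=f(\mathcal R_v)$ with $f(z)=\sqrt z\cot\sqrt z$. All Taylor coefficients of $f$ are nonzero. Scaling $v$ shows that $\mathcal S$ contains every positive power of $\mathcal R_v$. Taking $v\in\mathfrak a$ generic, it contains the projection onto each $\mathfrak p_\lambda$. It also contains $\sum_i\mathcal R_{e_i}=\mathrm{Ric}$, hence $I$, and hence the projection onto $\mathfrak a$.

Let $Q$ be a quadratic form orthogonal to $\mathcal S$. It has trace zero on every maximal abelian subspace and on every $\mathfrak p_\lambda$. For a unit vector $w\in\mathfrak p_\lambda$, the subspace $(\mathfrak a\cap\lambda^\perp)\oplus\mathbb Rw$ is maximal abelian. Comparing its trace with that of $\mathfrak a$ gives $Q(w)=Q(\lambda/|\lambda|)$. Summing over an orthonormal basis of $\mathfrak p_\lambda$ gives $Q(\lambda)=0$ for every root.

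Any two simple roots are the ends of a path $\lambda_1,\dots,\lambda_k$ in the Dynkin diagram. Each nonempty consecutive sum $\lambda_{i:j}$ is a root (Bourbaki, 2002, VI.1.6). The bilinear form of $Q$ therefore satisfies

$$2Q(\lambda_1,\lambda_k)=Q(\lambda_{1:k})-Q(\lambda_{1:k-1})-Q(\lambda_{2:k})+Q(\lambda_{2:k-1})=0.$$

So $Q$ vanishes on every $\mathfrak a$, and $Q=0$. □

### A.2 A finite-support family

**Lemma 8.** *Let $\mathcal B\subset\mathcal K$ be a ball centered at $m$, either in $\mathcal M$ or in one factor. Use normal coordinates at $m$, and put $\mathcal S=\mathrm{span}\{\mathcal H_m(y)-I:y\in\mathcal B\}$. There are finitely many points $y_i\in\mathcal B$, a matrix $\bar H\succ0$, a constant $c_0>0$, and maps $\mathsf q(H,b)$ and $\mathsf b(H,u)$, defined for $H\in\bar H+\mathcal S$, such that:*

1. *$\mathsf q$ is affine and its entries sum to one.*
2. *$\mathsf b$ is smooth for small $u$ and affine in $H$, with $\mathsf b(H,0)=0$ and $\partial_u\mathsf b(H,0)=H$.*
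3. *If $\|H-\bar H\|\le c_0$ and $|u|\le c_0$, then $\mathsf q(H,\mathsf b(H,u))$ is a law on the $y_i$ with all probabilities at least $c_0$ and Fréchet mean $u$.*

*Proof.* By (5), the span of the pairs $(\mathcal H_m(y)-I,\mathrm{Log}_my)$ contains every $(0,v)$. The pairs $(\mathcal H_m(y),\mathrm{Log}_my)$ therefore have affine hull $(I+\mathcal S)\times T_m\mathcal B$. Choose finitely many points whose pairs span this hull, and add their reflections through $m$. The uniform law on these points has average pair $(\bar H,0)$, with $\bar H\succ0$.

Let $\mathsf q$ be an affine right inverse of $q\mapsto\sum_iq_i(\mathcal H_m(y_i),\mathrm{Log}_my_i)$ on $\{\sum_iq_i=1\}$, chosen so that $\mathsf q(\bar H,0)$ is uniform. Write

$$\sum_i\mathsf q_i(H,b)V(u,y_i)=M(u)b+M'(H,u),$$

where $M'$ is affine in $H$. Since $V(u,y)=\mathrm{Log}_my-\mathcal H_m(y)u+O(|u|^2)$, we have $M(u)=I+O(|u|^2)$ and $M'(H,u)=-Hu+O(|u|^2)$. Take $\mathsf b=-M^{-1}M'$. The score equation then holds at $u$, and positivity follows by continuity. □

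## B PROOF OF THE UPPER BOUND

*Proof of Proposition 2.* The mean $\mu_1$ is a smooth function of $(\mu_0,\theta)$, so both means belong to $\Sigma(\beta,C)$. For a reference cube $D$ and a net element $f$, put

$$Z_f=\mathbf 1(X\in D,A=a)\{\mathrm{dist}^2(f(X),Y)-\mathrm{dist}^2(\mu_a(X),Y)\}.$$

Uniform Hessian bounds on $\mathcal K^+$ give $\mathbb EZ_f\asymp\int_D|f-\mu_a|^2$. The loss is Lipschitz, so $\mathbb EZ_f^2\le C\,\mathbb EZ_f$. There are polynomially many triples $(a,D,f)$. By Bernstein's inequality, with probability at least $1-1/n$, every empirical mean of $Z_f$ is within $\mathbb EZ_f/2+C\log n/n$ of its expectation.

Compare $\widehat\mu_a$ with the net element closest to a Taylor polynomial of $\mu_a$. This gives

$$\int_D|\widehat\mu_a-\mu_a|^2\le C(b^{p+2\beta}+\log n/n).$$

Equivalence of norms for polynomials, applied to $\widehat\mu_a$ minus that Taylor polynomial, yields $\|\widehat\mu_a-\mu_a\|_\infty\le C\zeta_n$.

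Next expand the score equation. Conditionally on $(X,A=a)$,

$$\mathbb EV(\widehat\mu_a,Y)=\mathbb EW(\widehat\mu_a,Y)(\mu_a-\widehat\mu_a)+O(\zeta_n^2).$$

Here we used that the coordinate and covariant Hessians of the risk differ by Christoffel symbols times its gradient, which is $O(\zeta_n)$. The case $a=0$ is the first equation in (2). For the second, substitute $\mu_1-\widehat\mu_1=J_1^{-1}(\theta-\widehat\Phi-J_0u)+O(\zeta_n^2)$. □

*Proof of Theorem 3.* Condition on a reference fold for which (2) holds. The other folds contribute $O(1/n)$ to the risk. We treat a factor of dimension $d$, since smaller factors obey the same bounds.

**Step 1: bias.** We have $cI\preceq\mathbb E(W^a\mid X)\preceq CI$. The density bounds then give eigenvalues in $[c,C]$ for $G_B$ and $\langle W^0\rangle_F$. Hence $w_F\asymp1$ and $\Gamma\succeq cI$.

Each coarse cell lies in one reference cube. On it, $u$ is a polynomial of degree at most $\lceil\beta\rceil-1$ plus a Taylor remainder of $\mu_0$. That remainder is $O(\ell^\beta)$, and its oscillation on a fine cell is $O(e_n)$, where

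$$e_n=\ell^\beta(\varepsilon/\ell)^{\min(1,\beta)}.$$

By (2), the function $u-\mathsf R_B\xi_B$ equals this remainder plus a polynomial with rescaled coefficients $O(\ell^\beta+\zeta_n^2)$. Its oscillation on $F$ is therefore $O(e_n+\zeta_n^2)$. Again by (2),

$$\xi_F=\langle W^0\rangle_F^{-1}\langle W^0(u-\mathsf R_B\xi_B)\rangle_F+O(\zeta_n^2).$$

This matrix-weighted average is a bounded operator that reproduces constants. Thus $|u-u^\circ|\le C(e_n+\zeta_n^2)$.

Let $\mathsf R_h\vartheta$ be the Taylor polynomial of $\theta$ at $x_0$. The second equation in (2) gives

$$|\Psi-\Gamma\vartheta|\le C(h^\gamma+e_n+\zeta_n^2).\tag{6}$$

**Step 2: variance.** Each entry of $\widehat\Gamma$ or $\widehat\Psi$ is an unbiased multisample U-statistic. Its kernel is bounded by $Ch^{-p}\varepsilon^{-pd}\ell^{-pk_\beta}$. The kernel vanishes unless the $d+1$ fine arguments share a fine cell in the window and the coarse arguments lie in its parent cell.

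By Hoeffding's decomposition, the variance is at most $C\sum_Sn^{-|S|}\mathbb E\psi_S^2$. Here $\psi_S$ is the conditional expectation of the kernel given a nonempty set $S$ of arguments. Suppose that $S$ has $i\ge1$ fine and $j$ coarse arguments. Then $|\psi_S|\le C/v$, and $\psi_S$ is supported on an event of probability at most $Cv$, where $v=h^p\varepsilon^{p(i-1)}\ell^{pj}$. For $i=0$, the same holds with $v=h^p\ell^{p(j-1)}$. Since $n\ell^p\asymp1$ and $i\le d+1$, each variance is at most

$$v_n=C(nh^p)^{-1}(\ell/\varepsilon)^{pd}.\tag{7}$$

**Step 3: the rate.** The event $\|\widehat\Gamma-\Gamma\|>\lambda_{\min}(\Gamma)/2$ has probability $O(v_n)$, and the loss is bounded. Off this event, the error is at most $C|\widehat\Psi-\widehat\Gamma\vartheta|$. The squared risk is therefore at most

$$C(h^{2\gamma}+e_n^2+v_n+\zeta_n^4+1/n).$$

The stated bandwidths make the first two terms $O(n^{-2\rho})$. If $\beta\ge p\rho_0$, then $v_n\asymp(nh^p)^{-1}\asymp n^{-2\rho}$. Otherwise,

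$$v_n\asymp n^{-1-\kappa+\rho(p/\gamma+\kappa p/\beta)}=n^{-2\rho}.$$

Finally, $\kappa\ge1$ gives $1/\rho\ge(2+p/\gamma+p/\beta)/2$. Hence

$$\rho<2\beta/(2\beta+p),\tag{8}$$

and $\zeta_n^2=o(n^{-\rho})$. □

## C LOCAL MOMENT MATCHING

In the family of Lemma 8, outcome probabilities are affine in $(H,b)$, and $b=Hu$ to first order. We show that a small perturbation of $b$ can be imitated by a signed mixture over $H$ and smooth $u$, except on unusually close configurations.

Fix an integer $K>d$, and allow constants to depend on it. Let $\square=(-1,1)^p$. A *site* is a pair $z=(x,a)\in\square\times\{0,1\}$. Let $\Omega_\square$ consist of the pairs $(H,P)$ such that:

- $H$ is a measurable field of symmetric $d\times d$ matrices on the sites, with $\|H-\bar H\|_\infty\le c_0$;
- $P:\square\to\mathbb R^d$ is a polynomial of degree at most $K$ with coefficient norm at most one.

For a field $Z$, write $Z^{\otimes k}(z_1,\dots,z_k)=\bigotimes_lZ(z_l)$. We use two choices of a number $r$ and of *good sets* $\mathcal G_k\subset\square^k$.

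- **Case A.** Here $r=1$, $\mathcal G_k=\square^k$ for $k\le d$, and $\mathcal G_k=\emptyset$ for $k>d$.
- **Case B.** Here $0<r\le1/2$ and $\mathcal G_k=\{\prod_{l\ne i}|x_l-x_i|\ge r^d\text{ for every }i\}$.

For uniform points and given $x_i$, the variables $|x_l-x_i|^p$ are independent and bounded, with bounded densities. The lower tail of a product of uniform variables therefore gives, in Case B,

$$\mathrm{vol}(\square^k\setminus\mathcal G_k)\le Cr^{pd}\{1+\log(1/r)\}^K\qquad(k\le K).\tag{9}$$

**Lemma 9 (Signed moment matching).** *In either case, there are functions $\chi_k:\square^k\to[0,1]$, equal to one on $\mathcal G_k$, with the following property. Let $(H,P)\in\Omega_\square$, and let $f$ be a measurable $\mathbb R^d$-valued field with $\|f\|_\infty\le r$. Then there is a countably supported signed measure $\nu$ on $\Omega_\square$, of total mass zero, such that*

$$\int(H',H'P')^{\otimes k}\,d\nu=\chi_k\big\{(H,HP+f)^{\otimes k}-(H,HP)^{\otimes k}\big\},\qquad1\le k\le K.\tag{10}$$

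*Its total variation is at most $C\Lambda\|f\|_\infty/r$, where $\Lambda=\{1+\log(1/r)\}^{K^2}$.*

*Proof.* Fix $k$. Say that a tensor-valued function of $(z_1,\dots,z_k)$ has *cost* at most $t$ if it equals

$$\sum_mc_m\bigotimes_{l=1}^k\big(H_{ml}(z_l),\,H_{ml}(z_l)P_m(x_l)\big),\tag{11}$$

where $\sum|c_m|\le t$, the fields $H_{ml}$ are symmetric with $\|H_{ml}\|_\infty\le1$, and the polynomials $P_m$ have degree at most $K$ and norm at most $C$. Multiplication by $\prod_lf_l(z_l)$, for scalar functions $f_l$, multiplies the cost by at most $\prod_l\|f_l\|_\infty$.

For a nonempty set $\mathcal I\subset\{1,\dots,k\}$ and $v=(v_1,\dots,v_k)\in(\mathbb R^d)^k$, let $\Xi_{\mathcal I}(v)$ be the tensor with $(0,v_l)$ in slots $l\in\mathcal I$ and $(v_lv_l^\top,0)$ in the other slots. These tensors span the space $\mathbb T_{\mathcal I}$ of all tensors with vectors in the slots $\mathcal I$ and symmetric matrices elsewhere. By continuity, so do those with $v$ in any dense set.

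Steps 1–3 construct a function $\widetilde\chi_k$ with values in $[0,1]$, equal to one on $\mathcal G_k$, such that

$$\widetilde\chi_k\,\Xi\ \text{ has cost at most }C\Lambda r^{-|\mathcal I|}\ \text{ for every unit }\Xi\in\mathbb T_{\mathcal I}.\tag{12}$$

**Step 1: reduction to interpolation.** For a polynomial map $\psi$, put

$$\mathcal T_v(\psi)=\bigotimes_l\big(v_lv_l^\top,\ v_lv_l^\top\psi(x_l)\big).$$

This is a polynomial of degree at most $k$ in the coefficients of $\psi$. Each partial derivative at zero is a fixed finite combination of its values, so it has cost $O(1)$ for bounded $v$. Suppose that polynomials $\psi_i$, which may depend on the configuration, satisfy

$$v_l^\top\psi_i(x_l)=\mathbf 1(l=i).\tag{13}$$

Then

$$\Xi_{\mathcal I}(v)=\mathrm D^{|\mathcal I|}\mathcal T_v(0)\big[(\psi_i)_{i\in\mathcal I}\big].\tag{14}$$

The right side is a finite sum of those partial derivatives, each multiplied by one coefficient from every $\psi_i$.

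In Case A with $k\le d$, take linearly independent $v_l$, and let the $\psi_i$ be constant dual vectors. Independent tuples are dense, so finitely many of them give a basis of $\mathbb T_{\mathcal I}$. This proves (12) with $\widetilde\chi_k=1$. For $k>d$, take $\widetilde\chi_k=0$.

**Step 2: interpolation in Case B.** Fix $x^*\in\mathcal G_k$. Choose a unit vector $e$ with $|e\cdot(x_l^*-x_{l'}^*)|\ge c|x_l^*-x_{l'}^*|$ for all pairs. A random direction works with positive probability if $c$ is small. Put $t_l=e\cdot x_l$. For a labelling $\lambda$ of some of the points by $\{1,\dots,d\}$, define

$$\Delta_\lambda=\prod_{l<l':\ \lambda(l)=\lambda(l')}(t_l-t_{l'}).$$

A star denotes evaluation at $x^*$. Let $\Delta=\max_\lambda|\Delta^*_\lambda|$, over labellings of all $k$ points, and let $k_1,\dots,k_d$ be the class sizes of a maximizer.

Seek $\psi_i$ whose $j$th component is a polynomial of degree less than $k_j$ in $e\cdot x$. Then (13) is a square linear system. Laplace expansion along its $d$ column blocks gives the determinant

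$$D(v)=\sum_\lambda\pm\,\Delta_\lambda\prod_lv_{l,\lambda(l)},$$

summed over labellings with these class sizes. Thus $D^*/\Delta$ is a multilinear form whose largest coefficient has absolute value one.

Expand in the same way a cofactor that deletes row $i$. A generalized Vandermonde determinant is divisible by the ordinary one. The cofactor is therefore a sum of boundedly many terms $\Delta_{\lambda'}$ times polynomials in $(v,t)$ of bounded degree and coefficients, where $\lambda'$ labels the points other than $i$.

The $d$ products $\prod_{l:\lambda'(l)=j}|t_l^*-t_i^*|$ multiply to at least $cr^d$, because $x^*\in\mathcal G_k$. One of them is therefore at least $cr$. Giving $i$ that label and using the maximality of $\Delta$, we obtain

$$|\Delta^*_{\lambda'}|\le C\Delta/r.\tag{15}$$

A nonzero multilinear form is nonzero on a dense set, and the normalized forms make up a compact set. Hence there are a fixed finite set of tuples $v$ and a constant $c_1>0$ with this property: for every normalized form, the tuples at which its absolute value is at least $c_1$ give tensors $\Xi_{\mathcal I}(v)$ spanning $\mathbb T_{\mathcal I}$. We use only these tuples. Since the set is finite, unit tensors have bounded coefficients in terms of them.

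**Step 3: separating the variables.** On $\mathcal G_k$, all pairwise distances lie in $[cr^d,C]$. Take a smooth partition of unity of this annulus in $\mathbb R^p$, with sum at most one everywhere and $O(\log(1/r))$ members. Choose each member to be supported in a ball of radius $c_2|\xi|$ about some point $\xi$, with derivatives of order $j$ bounded by $C_j|\xi|^{-j}$. Here $c_2$ is a small constant.

A *patch* is a product $\varphi=\prod_{l<l'}\varphi_{ll'}(x_l-x_{l'})$ of such members, with centers $\xi_{ll'}$. There are $O(\Lambda)$ patches. Let $\widetilde\chi_k$ be the sum of those that are nonzero somewhere on $\mathcal G_k$. For each of these, apply Step 2 at such a point $x^*$.

Regard $w_{ll'}=(x_l-x_{l'})/|\xi_{ll'}|$ as independent variables. Each ratio $\Delta_\lambda/\Delta^*_\lambda$ is a polynomial in $w$ with bounded coefficients, and equals $1+O(c_2)$ on the support of $\varphi$. For small $c_2$, it follows that $|D(v)|\ge c_1\Delta/2$ there. By (15), every function

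$$\varphi\prod_{i\in\mathcal I}\frac{\Delta_{\lambda_i'}}{D(v)}$$

has uniformly bounded support in $w$, and its derivatives of each fixed order are $O(r^{-|\mathcal I|})$. Its Fourier transform is thus bounded by $Cr^{-|\mathcal I|}\prod_j(1+\omega_j^2)^{-1}$.

Expand this function in a Fourier series on a cube containing its support and the whole range of $w$. The coefficients have absolute sum $O(r^{-|\mathcal I|})$, uniformly in the size of the cube. Each exponential is a product of unimodular functions of the individual $x_l$. After taking real and imaginary parts, Cramer's rule and (14) show that $\varphi\,\Xi_{\mathcal I}(v)$ has cost $O(r^{-|\mathcal I|})$. Combining tuples and summing over patches proves (12).

**Step 4: the target tensor.** Expand $(H,f)^{\otimes k}-(H,0)^{\otimes k}$ in bases of the spaces $\mathbb T_{\mathcal I}$. By (12), its product with $\widetilde\chi_k$ has cost at most

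$$C\Lambda\sum_{\mathcal I\ne\emptyset}(\|f\|_\infty/r)^{|\mathcal I|}\le C\Lambda\|f\|_\infty/r.$$

Apply the linear map $(H',b)\mapsto(H',b+H'P(x_l))$ in slot $l$. This replaces $P_m$ by $P_m+P$ in (11), and produces the difference in (10).

Now average over simultaneous permutations of sites and slots. That difference is invariant, and $\widetilde\chi_k$ becomes its symmetrization $\chi_k$. Use the polarization identity

$$\sum_{\pi}\bigotimes_lZ_{\pi(l)}(z_l)=2^{-k}\sum_{\sigma\in\{\pm1\}^k}\Big(\prod_j\sigma_j\Big)\Big(\sum_j\sigma_jZ_j\Big)^{\otimes k}$$

with $Z_j=(H_{mj},H_{mj}P_m)$. These fields share $P_m$, so each signed sum again has the form $(H',H'P_m)$. We obtain a signed measure on uniformly bounded pairs $(H',P')$ with the required $k$th moment.

**Step 5: the other moments and the support.** Choose weights $a_0,\dots,a_K$ with $\sum_ta_tt^j=\mathbf 1(j=k)$ for $0\le j\le K$. Replace each atom $(H',P')$ by the atoms $(tH',P')$ with weights $a_t$. This keeps moment $k$ and annihilates the other moments up to order $K$, including the mass. Sum the resulting measures over $k$.

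Along the line from $(\bar H,0)$ to any atom, all these moments are polynomials of degree at most $2K$. By Lagrange extrapolation, replace the atom by a fixed combination of $2K+1$ points on that line that lie in $\Omega_\square$. Both replacements multiply the total variation by at most a constant. □

## D PROOF OF THE LOWER BOUND

### D.1 Preliminaries

We use the standard two-mixture bound (Tsybakov, 2009, Chapter 2). Suppose that $\|\theta(x_0)\|$ is zero under one prior and at least $\delta$ under another, and that the two data laws have squared Hellinger distance at most $1/2$. Then the minimax risk, even for $\|\theta(x_0)\|$, is at least $c\delta$.

Let $g_0$ be a smooth $[0,1]$-valued function supported in the unit ball, with $g_0(0)=1$. Put $g(x)=g_0((x-x_0)/h)$.

First apply Lemma 8 with $H=\bar H$, $\mu_0=o$, and $\theta$ equal to either $0$ or $\delta ge_1$, where $e_1$ is a unit vector. The squared Hellinger distance is at most $Cnh^p\delta^2$. Taking $h=n^{-\rho_0/\gamma}$ and $\delta=ch^\gamma$ gives

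$$\mathfrak R_n(\mathcal P_{\rm rct})\ge cn^{-\rho_0}\tag{16}$$

on every manifold. This proves Theorem 4 when $\beta\ge p\rho_0$. Assume from now on that $\beta<p\rho_0$.

The length $\ell$ will now be chosen so that $n\ell^p$ is polynomially small. Link two observations if their covariates are within $2^{p+3}\ell$ in supremum norm, and call the connected components *clusters*. Counting connected sets of $K+1$ points gives

$$\mathbb P(\text{some cluster has more than }K\text{ points})\le C_K\,n(n\ell^p)^K=o(1)\tag{17}$$

for a large fixed $K$.

### D.2 States and local kernels

Work in a full factor of dimension $d$, and hold the other components of $Y$ at their centers. Apply Lemma 8 at $o$, so that $H$ may be any symmetric matrix near $\bar H$.

Let $\ell\le h$. Let $C_1,\dots,C_N$ be the *blocks* $\ell\mathbf i+\ell\square$, $\mathbf i\in\mathbb Z^p$, that meet the support of $g$. Then $N\le C(h/\ell)^p$. Color the blocks by the parity vector of $\mathbf i$, and number them color by color. Blocks of one color are disjoint. Write $i\sim j$ if $C_i\cap C_j\ne\emptyset$, including $i=j$. Let $\phi_j\ge0$ be translates of one rescaled smooth function, supported in $C_j$ and summing to one on the support of $g$.

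A *state* $\omega$ consists of a measurable field $H(x,a)$ with $\|H-\bar H\|_\infty\le c_0$, and polynomials $P_1,\dots,P_N$ as in Appendix C, each rescaled to its block. For amplitudes $\alpha$ and $\delta$, put

$$u_\omega=\alpha\sum_j\phi_jP_j,\qquad\theta_j=\delta ge_1\sum_{i\le j}\phi_i .$$

Thus $\theta_0=0$ and $\theta_N=\delta ge_1$. Define $\mathsf b_a(H,u,t)=\mathsf b\big(H,\mathrm{Exp}_u(a\,\mathsf P_{o\to u}t)\big)$. The pair $(\omega,\theta_j)$ assigns to the site $(x,a)$ the outcome law

$$\mathsf q\big(H(x,a),\ \mathsf b_a(H(x,a),u_\omega(x),\theta_j(x))\big).$$

The control mean is then $u_\omega$ and the effect is $\theta_j$. We take $\alpha=c_3\ell^\beta$ and $\delta\le c_3h^\gamma$ with $c_3$ small. For large $n$, the laws with $j=0$ or $j=N$ belong to $\mathcal P_{\rm rct}$ for every state. For a list of sites and outcomes, let $L_j(\omega)$ be the conditional likelihood.

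A *local kernel at $j$* is an operator

$$\mathsf Nf(\omega)=\sum_{m\ge1}\nu_m(\omega)f(\mathsf S_m\omega).$$

Each map $\mathsf S_m$ changes only $H|_{C_j}$ and $P_j$. The new values and the real weights $\nu_m$ depend only on $H|_{C_j}$ and $(P_i)_{i\sim j}$. Put $\|\mathsf N\|=\sup_\omega\sum_m|\nu_m(\omega)|$.

Call a block *good* if it does not contain $x_0$ and every nonempty sublist of the sites in it lies, after rescaling, in the corresponding $\mathcal G_k$. Otherwise call it *bad*.

**Lemma 10 (Hiding one piece of the effect).** *Suppose that $\alpha^2\le\delta$ and that $\Lambda\delta/(\alpha r)$ is sufficiently small. There are local kernels $\mathsf T_j=I+\mathsf N_j$, not depending on the data, with $\mathsf N_j1=0$ and $\|\mathsf N_j\|\le C\Lambda\delta/(\alpha r)$. For every list of at most $K$ observations,*

$$\sup_\omega|\mathsf T_jL_j-L_{j-1}|\le C\delta\,\mathbf 1(C_j\text{ is bad}).$$

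*Proof.* If $x_0\in C_j$, take $\mathsf N_j=0$. Otherwise, factor out the observations outside $C_j$, which are unaffected. Put $\bar u=u_\omega-\alpha\phi_jP_j$, which kernels at $j$ do not change.

We have $\partial_u\mathsf b_a=H+O(|u|+|t|)$ and $|\theta_j-\theta_{j-1}|\le\delta\phi_j$. For $i\in\{j-1,j\}$, we can therefore write

$$\mathsf b_a(H,u_\omega,\theta_i)=\mathsf b_a(H,\bar u,\theta_{j-1})+\alpha\phi_j(HP_j+f_i),$$

where $\|f_i\|_\infty\le C(\alpha+\delta+\delta/\alpha)\le C\delta/\alpha$.

The first term on the right is affine in $H$. Hence $L_i$ is a product over sites of affine functions of $(H,HP_j+f_i)$. These affine functions are the same for both values of $i$, and kernels at $j$ do not change them. Their coefficients are bounded, and those of the second argument are $O(\alpha)$. Let $L^\circ$ be the same product evaluated at $(H,HP_j)$.

Applying Lemma 9 to $f_i$ at each state defines a local kernel $\mathsf M_i$ at $j$, with $\mathsf M_i1=0$ and $\|\mathsf M_i\|\le C\Lambda\delta/(\alpha r)$. Expand the product over sublists and use (10). This gives

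$$L_i=(I+\mathsf M_i)L^\circ+E_i.$$

Each term of $E_i$ contains a factor $1-\chi_k$ and a factor $O(\alpha\|f_i\|_\infty)$. Thus $E_i=0$ for a good block, and $|E_i|\le C\delta$ always.

Define $\mathsf T_j=(I+\mathsf M_{j-1})(I+\mathsf M_j)^{-1}$ by the Neumann series. It is a local kernel with the stated bounds, and $\mathsf T_jL_j-L_{j-1}=\mathsf T_jE_j-E_{j-1}$. □

### D.3 From signed kernels to probability measures

The kernels are signed, they overlap, and their number grows with $n$. The next lemma produces two genuine priors, under a smallness condition that does not depend on $N$.

**Lemma 11 (Positivity).** *There is $\eta_0=\eta_0(p)>0$ with the following property. If $\mathsf N_j$ is a local kernel at $j$, with $\mathsf N_j1=0$ and $\|\mathsf N_j\|\le\eta_0^2$ for all $j$, then there is a countably supported probability measure $\pi_0$ such that*

$$\pi_1=\pi_0(I+\mathsf N_1)\cdots(I+\mathsf N_N)$$

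*is also a probability measure. Both are supported on states reachable through the kernels from $\omega_*=(\bar H,0,\dots,0)$.*

*Proof.* **Step 1: a measure on words.** Consider finite words in letters $(j,m)$, where $(j,m)$ stands for the $m$th map of $\mathsf N_j$. Identify words that differ by exchanging consecutive letters whose blocks are disjoint. Applying a word to $\omega_*$ produces a state, and assigns to each occurrence of a letter the weight $\nu$ evaluated just before it acts. By locality, the final state and these weights depend only on the equivalence class $\mathsf w$. Put

$$\mathrm{wt}(\mathsf w)=\prod_{\text{occurrences}}|\nu|/\eta_0 .$$

Write $x\prec y$ if occurrence $x$ precedes occurrence $y$ and their blocks meet, and take the transitive closure. This partial order also depends only on the class.

If the marks $m$ are ignored, a class is determined by its successive layers of minimal occurrences. The first layer is a subset of the $N$ blocks. Each later layer is a subset of the neighbors of the previous one. There are thus at most $2^{N+3^pk}$ unmarked classes of length $k$. For each of them, the sum of $\mathrm{wt}$ over marks is at most $\eta_0^k$. The total weight is finite if $\eta_0<2^{-3^p}$. Let $\pi_0$ be the law of the final state under the normalized weights.

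**Step 2: the density of $\pi_1$.** Expanding the product of kernels appends letters with strictly increasing block indices. Before normalization, the resulting signed weight of a class is

$$\mathrm{wt}(\mathsf w)\sum_S\prod_{x\in S}\sigma_x,\qquad\sigma_x=\eta_0\,\mathrm{sign}(\nu_x).$$

Here $S$ ranges over the sets of occurrences that can be moved to the end in increasing block order. These are exactly the upward closed sets on which the block index increases strictly along $\prec$. This family is closed under unions and under taking upward closed subsets. It therefore consists of all upward closed subsets of its largest member $\mathcal Q$.

Distinct elements of $\mathcal Q$ have distinct blocks. Along a chain of meeting blocks in $\mathcal Q$, the color increases strictly, so the chain has at most $2^p$ elements. Each element of $\mathcal Q$ is thus comparable with at most $M=M(p)$ elements, counting itself.

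**Step 3: induction.** For a finite poset with this property and weights $|\sigma_x|\le\eta_0$, let $Z(\mathcal Q)=\sum_S\prod_{x\in S}\sigma_x$, summed over upward closed sets. We prove by induction on $|\mathcal Q|$ that

$$Z(\mathcal Q)>0,\qquad\tfrac12\le Z(\mathcal Q)/Z(\mathcal Q\setminus\{x\})\le2\quad\text{for all }x\in\mathcal Q.$$

The empty poset has $Z=1$. Given $x$, let $D=\{y:y\preceq x\}$, and classify the sets $S$ by $T=S\cap D$. Writing $T^\uparrow$ for the upward closure in $\mathcal Q$,

$$Z(\mathcal Q)=Z(\mathcal Q\setminus D)+\sum_{T\ne\emptyset}\Big(\prod_{y\in T^\uparrow}\sigma_y\Big)Z\big(\mathcal Q\setminus(D\cup T^\uparrow)\big),$$

where $T$ is upward closed in $D$. There are at most $2^M$ terms, and $|T^\uparrow|\le M^2$. The induction hypothesis gives

$$|Z(\mathcal Q)/Z(\mathcal Q\setminus D)-1|\le2^{M+M^2}\eta_0\le1/3$$

for small $\eta_0$. The same argument, with $\mathcal Q\setminus\{x\}$ and $D\setminus\{x\}$, gives this bound for $Z(\mathcal Q\setminus\{x\})/Z(\mathcal Q\setminus D)$. Together these complete the induction.

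Hence $\pi_1\ge0$. Its mass is one because $\mathsf N_j1=0$. □

### D.4 Comparing the mixtures

*Proof of Theorem 4.* Use the prior $\pi_0$ with effect $\theta_0$, and the prior $\pi_1$ with effect $\theta_N$. The magnitudes at $x_0$ are $0$ and $\delta$. Polynomials on blocks containing $x_0$ remain zero, so $\mu_0(x_0)=o$. Condition on all covariates and treatments, on the event that every cluster has at most $K$ points.

**Step 1: factorization.** Say that a function of the state *lives on* $E\subset\mathbb R^p$ if it depends only on $H|_E$ and on those $P_i$ with $C_i\cap E\ne\emptyset$. Let $f$ live on $E$. If $C_j\cap E=\emptyset$, then $\mathsf T_j(ff')=f\,\mathsf T_jf'$ for every bounded $f'$, and in particular $\mathsf T_jf=f$. Otherwise, $\mathsf T_jf$ lives on $E\cup C_j$.

The kernels of one color enlarge $E$ by at most $2\ell$. Hence $\mathsf T=\mathsf T_1\cdots\mathsf T_N$ enlarges it by at most $2^{p+1}\ell$. No block meets the enlargements of two clusters. Writing $L_j^{\mathcal C}$ for the likelihood of cluster $\mathcal C$, the two mixture likelihoods are therefore

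$$\int\prod_{\mathcal C}L_0^{\mathcal C}\,d\pi_0\qquad\text{and}\qquad\int\prod_{\mathcal C}\mathsf TL_N^{\mathcal C}\,d\pi_0 .$$

**Step 2: Hellinger distance.** For each cluster,

$$\mathsf TL_N^{\mathcal C}-L_0^{\mathcal C}=\sum_j\mathsf T_1\cdots\mathsf T_{j-1}\big(\mathsf T_jL_j^{\mathcal C}-L_{j-1}^{\mathcal C}\big).$$

By Lemma 10, only bad blocks containing a point of $\mathcal C$ contribute. Only boundedly many kernels act nontrivially on each term. The difference is thus $O(\delta)$, and it is zero unless $\mathcal C$ meets a bad block.

Summed over outcomes, $\mathsf TL_N^{\mathcal C}$ equals one, and $L_0^{\mathcal C}\ge c_0^K$. For large $n$, $\mathsf TL_N^{\mathcal C}(\omega)$ is therefore a probability vector, at squared Hellinger distance $O(\delta^2)$ from $L_0^{\mathcal C}(\omega)$. Squared Hellinger distance is jointly convex and is subadditive over products. Each block meets at most one cluster. By (17), the squared distance between the full data laws is at most

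$$C\delta^2\,\mathbb E(\text{number of bad blocks})+o(1).\tag{18}$$

The blocks containing $x_0$ contribute $O(\delta^2)=o(1)$. In the remaining steps, put $\rho=\rho(d)$ and $h=n^{-\rho/\gamma}$, and recall that $\rho>\beta/p$.

**Step 3: $\beta\le1$.** Use Case A, with $\ell=n^{-\rho/\beta}$ and $\delta=c_4\alpha$. Then $n\ell^p$ is polynomially small. For small $c_4$ and large $n$, Lemmas 10 and 11 apply. A bad block not containing $x_0$ has at least $d+1$ observations. Hence (18) is at most

$$C\delta^2nh^p(n\ell^p)^d+o(1)\le Cc_4^2\,n^{1+d-\rho(2+p/\gamma+dp/\beta)}+o(1)=Cc_4^2+o(1).$$

This is below $1/2$ for small $c_4$, and $\delta\asymp n^{-\rho}$.

**Step 4: $\beta>1$.** Use Case B, with

$$r=n^{\beta/p-\rho},\qquad\ell=n^{-(1+\eta)/p},\qquad\delta=n^{-\eta}\alpha r\asymp n^{-\rho-\eta(1+\beta/p)}.$$

Then $\Lambda\delta/(\alpha r)\to0$. By (8), $\rho<2\beta/p$, so $\alpha^2\le\delta$ for small $\eta$. Both lemmas apply. By (9), the expected number of blocks containing a bad sublist of length at most $K$ is at most

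$$C(h/\ell)^p\sum_{k=1}^K(n\ell^p)^k\,r^{pd}\log^Kn\le Cnh^pr^{pd}\log^Kn.$$

Definition (4) gives $nh^pr^{pd}=n^{2\rho}$. Thus (18) tends to zero. Since $\eta$ can be arbitrarily small, the theorem follows. □

## E ARBITRARY CURVATURE AND MATCHED DESIGNS

*Proof of Theorem 6.* The lower bound (16) always holds. If $\beta\ge p\rho_0$, Theorem 3 matches it.

If the curvature vanishes on $\mathcal K$, the Jacobi equation shows that the metric there is Euclidean in normal coordinates. The bounded variable $2(2A-1)\mathrm{Log}_oY$ then has regression function $\theta$. A higher-order kernel estimator has squared risk $O(h^{2\gamma}+(nh^p)^{-1})$, which gives the oracle rate.

It remains to prove the last assertion, whose case $s=0$ completes the equivalence.

**Step 1: construction.** Choose an interior point $m$ of $\mathcal K$ with nonzero curvature, and apply Lemma 8 there. By (5), there are $S\in\mathcal S$ and $v$ with $Sv\ne0$.

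Take a unit-rate Poisson process on $\mathbb R^p$, and delete every point that has another within distance two. Place a translate of $g_0$, with an independent random sign, at each remaining point. The sum is a stationary, centered field with positive variance and deterministically bounded derivatives. Its restrictions to sets more than six apart are independent. Let $\xi(x)$ be its value at $x/\ell$.

Put $\rho'=2/\{2+p/\gamma+p/(\beta+s)\}$. For a small constant $c_5$, set

$$h=n^{-\rho'/\gamma},\quad\ell=n^{-\rho'/(\beta+s)},\quad\alpha=c_5\ell^\beta,\quad\sigma=c_5\ell^s,\quad\delta=\alpha\sigma .$$

The hypotheses give $(\beta+s)/p<\rho'<\rho_0$, $\ell\le h$ and $\alpha^2\le\delta$. Under both priors, use $H_a=\bar H+a\sigma g\xi S$ in arm $a$.

Under the first prior, both means equal $\alpha g\xi v$, so $\theta=0$. Define $\bar b_a(x)=\mathbb E\,\mathsf b(H_a(x),\alpha g(x)\xi(x)v)$. By stationarity, $\bar b_a(x)$ is a smooth function of the number $g(x)$. Because $\mathbb E\xi=0$ and $\alpha^2\le\delta$, this function and each of its derivatives are $O(\delta)$. Moreover,

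$$\bar b_1(x_0)-\bar b_0(x_0)=\delta\{\mathbb E(\xi^2)\,Sv+O(\alpha)\}.$$

Under the second prior, let $\mu_a(x)$ be the deterministic solution near zero of $\mathsf b(\bar H,\mu_a(x))=\bar b_a(x)$. It exists by the inverse function theorem. Then $\|\theta(x_0)\|\asymp\delta$. The means and the effect are smooth functions of $g(x)$ with derivatives $O(\delta)$. For small $c_5$, both priors therefore satisfy all the stated Hölder constraints.

**Step 2: comparison.** The maps $\mathsf q$ and $\mathsf b(\cdot,u)$ are affine, and $\mathbb EH_a=\bar H$. A single observation thus has conditional law $\mathsf q(\bar H,\bar b_a(x))$ under both priors. Given the covariates and treatments, clusters are independent under both priors.

For a cluster of at most $K$ points, each mixture likelihood equals $\mathbb E\prod_l\mathsf q_{y_l}(H_{a_l}(x_l),0)+O(\delta)$. Under the second prior, this holds because $\mathsf b=O(\delta)$. Under the first, terms of degree at least two in $\mathsf b$ are $O(\alpha^2)$. In a linear term, replacing the other factors by their values at $\bar H$ costs $O(\sigma\alpha)$, and what remains is $O(|\bar b_a|)=O(\delta)$.

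Only clusters that meet the support of $g$ and have at least two points contribute. All cluster likelihoods are bounded below. By (17), the squared Hellinger distance is at most

$$C\delta^2\,nh^p\,n\ell^p+o(1)=Cc_5^4+o(1).$$

The two-mixture bound finishes the proof. □

*Proof of Corollary 7.* (i) Put $d'=\lfloor d/m\rfloor\ge1$ and

$$\rho'=\frac{1+d'}{2+p/\gamma+d'p/\beta}\in(\beta/p,\rho_0).$$

Case A of Lemma 9 allows repeated sites and does not restrict $\beta$. Repeat Step 3 of Appendix D.4 with $\rho'$ in place of $\rho$, multiplying $K$ by $m$. A bad block not containing $x_0$ now contains at least $d'+1$ matched sets. Hence (18) is at most $C\delta^2nh^p(n\ell^p)^{d'}+o(1)\le Cc_4^2+o(1)$, and the risk is at least $cn^{-\rho'}$.

(ii) Fit $\widehat\mu_0,\widehat\mu_1$ on half of the sets, using one randomly selected treated or control unit from each. In each remaining set, form $(\widetilde W,\widetilde V)$ by taking row $j$ of $(W^0,V^0)$ from the $j$th control. A smaller factor uses only as many controls as its dimension.

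Given $X$, these rows are independent. Every entry of $\mathrm{adj}(\widetilde W)\widetilde V$ is a determinant with independent rows, by Cramer's rule. With $w(X)=\det\mathbb E(W^0\mid X,A=0)\asymp1$, equation (2) gives

$$\mathbb E(\det\widetilde W\mid X)=w(X),\qquad\mathbb E\{\mathrm{adj}(\widetilde W)\widetilde V\mid X\}=w(X)u(X)+O(\zeta_n^2).$$

Compute $(W^1,V^1)$ from the treated unit. Let $\widehat\Gamma$ and $\widehat\Psi$ be the sample averages of $h^{-p}\mathbf 1(X\in\text{window})$ times, respectively,

$$\det(\widetilde W)\,\mathsf R_h^\top W^1\mathsf R_h\qquad\text{and}\qquad\mathsf R_h^\top\{\det(\widetilde W)V^1+W^1J_0\,\mathrm{adj}(\widetilde W)\widetilde V\}.$$

Then $\mathbb E\widehat\Gamma\succeq cI$, the bias bound (6) holds without the term $e_n$, and the variances are $O((nh^p)^{-1})$. Step 3 in the proof of Theorem 3, with $h\asymp n^{-\rho_0/\gamma}$, gives risk $O(n^{-\rho_0}+\zeta_n^2)$. Finally, $2\beta/(2\beta+p)>\rho_0$ exactly when $\beta>p\gamma/(2\gamma+2p)$. □
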